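# Optimal change-point detection in dynamic graphon networks via lists of directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a change can be detected in a dynamic network whose segments are generated by piecewise Lipschitz graphons. The jump $\Delta$ is the largest mean squared change of a row of the link probability matrix. For $n$ nodes and segments of length $D$, Zhao, Chen and Lin proved consistency when $\Delta$ exceeds $(nD)^{-1/2}$ up to logarithms. We show that the detection boundary is, up to constants,
$$\Big(\frac{\sqrt{\log n}}{nD}\Big)^{4/5}+\frac{\sqrt{\log n}}{nD\sqrt\delta},$$
where $\delta$ is the minimal width of a Lipschitz piece, provided $n\delta\gtrsim\log n$ and $D\le n^{3/2}/\log^2n$. One procedure attains this boundary for any number of change-points, without knowing $D$, $\Delta$ or $\delta$. It locates each change-point with the optimal exponential tail. This procedure uses exhaustive search. A polynomial-time version works above $(nD)^{-2/3}+(nD\delta)^{-1}$, and under the assumptions of Zhao, Chen and Lin it recovers every change-point exactly.

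## 1 Introduction

Networks are often recorded repeatedly on one set of nodes, and a first task in their analysis is to find the times at which the link probabilities change. Such a change can be very local. One individual may move to another community while everyone else stays put. Criteria based on the whole matrix respond poorly to this. Zhao, Chen and Lin [1] therefore measured a jump by
$$d_{2,\infty}(P,P')^2=\max_i n^{-1}\|P_{i\cdot}-P'_{i\cdot}\|^2 .$$
Their procedure estimates the link probability matrix on both sides of a candidate time and compares the two estimates.

We ask for the weakest signal that can be detected in their model. To detect a change in a row, it is enough to project the row on a direction that is slightly correlated with the change. A polynomially long list containing one such direction serves equally well, at the cost of a logarithmic threshold. We build such a list from the other rows, at noise levels where accurate estimation of the rows is not available.

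The table compares signal conditions for fixed $\delta$ and $D\le n/\log n$. The quantity $\mathcal I$ is defined in (4).

| Result | Sufficient order of $\Delta$ | Location error |
|---|---|---|
| Theorem 4.1 of [1] | $(\log n)^{1/2+\delta_0}(nD)^{-1/2}$ | below the window size |
| Theorem 4.2 (polynomial time) | $(nD)^{-2/3}$ | $O_p(1/(n\Delta))$ |
| Theorem 4.1 | $(\log n)^{2/5}(nD)^{-4/5}$, also necessary | $O_p(1/\mathcal I)$, optimal |

Section 2 reviews earlier work. Section 3 constructs the list, and Section 4 gives the detection procedure and its guarantees. Section 5 states the lower bounds, and Section 6 concludes. The supplementary Sections 7 and 8 contain the polynomial-time list and the proofs.

## 2 Related work

The closest result is Theorem 4.1 of [1], which builds on neighborhood smoothing [2]. Let $D^*$ be the shortest segment length and $T$ the number of snapshots. Fix a window $h<D^*/2$ with $h\log n\le n$. That theorem assumes, for constants $\gamma,D_0,\delta_0>0$, that
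$$T/n^\gamma\to0,\qquad \delta\sqrt{nh/\log n}\to\infty,\qquad \text{every jump exceeds }\ \Delta_D=D_0\frac{(\log n)^{1/2+\delta_0}}{\sqrt{nh}}. \tag{1}$$
It concludes that the number of change-points is estimated consistently and that each is located within $h$. No lower bound is given there.

Optimality results are known for other separation measures. Wang, Yu and Rinaldo [3] use the Frobenius norm, and [4, 5] use the operator norm. For dense networks in which one node changes, these conditions ask for $\Delta\gtrsim1/D$ up to logarithms. Fan et al. [6] treat low-rank networks whose change is confined to a small principal submatrix. The bound of Pilliat, Carpentier and Verzelen [7] for Gaussian mean vectors, applied row by row, corresponds to $\Delta\gtrsim D^{-1}\sqrt{\log n/n}$. Our theorem includes this row-by-row rate, and for fixed $\delta$ improves it by a power of $n$ when $D\le n^{3/2-\varepsilon}$.

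Even, Giraud and Verzelen [8] found the statistical and low-degree thresholds for clustering a balanced mixture of separated Gaussians. Condition (2) below has the form of their exact recovery threshold, with $m$ as the cluster size. Their upper bound uses exact $K$-means. Here the rows may form a continuum with no separated clusters, and we need a guarantee for one particular row.

We borrow several ideas.

- Returning a list of candidates comes from list-decodable estimation [9]. We bound its length by Maurey's sampling argument [10].
- Our dissimilarity extends that of [2] from nodes to sets of nodes. Withholding nodes to obtain independence appears in [11], and a search over subsets to form clusters appears in [12].
- We aggregate local tests by a variant of the bottom-up rule of [7]. Localization after a projection follows [3, 13].
- The spectral list uses the split projection of [14]. The exponent $2/3$ is known for mean squared graphon estimation [15].
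- The testing lower bounds adapt second-moment and low-degree calculations for sparse PCA [16, 17].

## 3 Lists of directions by neighborhood pooling

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $n$ is large. A random vector $Z$ is *$\sigma$-sub-Gaussian* if $Ee^{\langle u,Z\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

In this section we observe a matrix $X=M+Z$ with at most $2n$ rows and at most $n$ columns. The entries of $M$ are fixed numbers in $[0,1]$, and those of $Z$ are independent and $\sigma$-sub-Gaussian. The rows are split into two fixed classes $V_1,V_2$. We write $X_k$ for row $k$ and $X_S$ for the average of the rows in $S$, and likewise for $M$ and $Z$.

**Definition 3.1.** Row $l$ is an *$r$-neighbor* of row $k$ if $\|M_l-M_k\|\le r$. The matrix $M$ is *$(m,r)$-regular* if every row has at least $2m$ $r$-neighbors in each of $V_1$ and $V_2$. A vector $v$ is a *target* if $\|v\|\le\sqrt n$ and $\|v-(M_k-M_l)\|\le2r$ for some rows $k,l$.

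Fix $m\in\{1,\dots,n\}$, and put $q=2000^2$ and $R_s=2^{-s}\sqrt n$.

**Pooling.** Let $U$ be a set of rows. For $m$-element subsets $S,S'$ of $U\cap V_1$, define
$$\tilde d_U(S,S')=\max_{G,G'}\ \langle X_S-X_{S'},\,X_G-X_{G'}\rangle ,$$
where $G,G'$ range over the $m$-element subsets of $U\cap V_2$. Go through the sets $S$ in lexicographic order. Keep $S$ if its dissimilarity from every set already kept exceeds $R_s^2/32$. Let
$$\mathcal L_s(U)=\{X_S-X_{S'}: S,S'\text{ kept}\}.$$
We set $\mathcal L_s(U)=\emptyset$ if more than $(2n)^q$ sets are kept, or if $U\cap V_1$ or $U\cap V_2$ has fewer than $m$ elements.

**Shrinking the neighborhoods.** Let $B$ be a set of withheld rows, and let $a\notin B$. Start with $\mathcal N_B^0(a)$ equal to the set of all rows outside $B$. Given the neighborhoods at level $s$, put
$$\mathcal L_B^s(k,l)=\mathcal L_s\big(\mathcal N_B^s(k)\cup\mathcal N_B^s(l)\big).$$
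Define $\mathcal N_B^{s+1}(a)$ as the set of $b\in\mathcal N_B^s(a)$ such that
$$\langle X_a-X_b,u\rangle\le R_s^2/8$$
for all $k\in\mathcal N_B^s(a)\setminus\{a,b\}$, all $l\in\mathcal N_B^s(b)\setminus\{a,b\}$ and all $u\in\mathcal L^s_{B\cup\{a,b\}}(k,l)$. By induction on $s$, the objects $\mathcal N_B^s$ and $\mathcal L_B^s$ depend only on the rows outside $B$.

**The list.** Collect the nonzero vectors in $\mathcal L_\emptyset^s(k,l)$ over all $1\le m\le n$, $0\le s\le n$ and all rows $k,l$. Normalize them, and add one fixed unit vector. The resulting list $\mathcal L(X)$ has at most $(2n)^{2q+4}$ elements and depends on no unknown parameter.

**Theorem 3.2 (A good direction is listed).** For every $\beta>0$ there are constants $C_1,c>0$ with the following property. Let $M$ be $(m,r)$-regular, with $m\ge\log_2(n/\sigma^2)$ and
$$r^2\ge\sigma^2\sqrt{(n/m+\log n)\log n}. \tag{2}$$
Let $v$ be a fixed target with $\|v\|\ge C_1r$. Then, with probability at least $1-n^{-\beta}$, some $u\in\mathcal L(X)$ satisfies
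$$\langle v,u\rangle\ge c\min\Big\{\|v\|,\ \frac{\|v\|^2}{\sigma\sqrt{n/m}}\Big\}. \tag{3}$$

An average of $m$ rows carries noise of squared length about $\sigma^2n/m$. Condition (2) allows $\|v\|^2$ to be far smaller than this.

## 4 List-based multiple change-point detection

We use the model of [1]. The class $\mathcal F_{\delta;L}$ consists of the symmetric functions $f:[0,1]^2\to[0,1]$ for which $[0,1]$ splits into intervals longer than $\delta$, with $f$ being $L$-Lipschitz in each argument on every product of two such intervals.

Let $0=\tau_0<\tau_1<\dots<\tau_J<\tau_{J+1}=T$. On the segment $(\tau_{j-1},\tau_j]$ the link probability matrix is
$$(P_j)_{kl}=f_j(\xi^j_k,\xi^j_l),\qquad f_j\in\mathcal F_{\delta;L},$$
where $\xi^j_1,\dots,\xi^j_n$ are independent and uniform on $[0,1]$. The positions in different segments may be coupled in any way. This covers both fixed positions and nodes that switch community. Given the positions, the entries $A^{(t)}_{kl}$, $k\le l$, of the symmetric adjacency matrices are independent Bernoulli variables with these means.

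### 4.1 A screening, thresholding and refinement algorithm

A *window pair* $F=(F_-,F_+)$ consists of two time intervals of the same length $h$, a power of two, with $F_-$ before $F_+$.

Fix a node $i$, and let $Q$ be either the set of odd nodes or the set of even nodes. Write $A_{kQ}$ for row $k$ restricted to the columns in $Q$. Form the matrix $X$ with rows
$$X_{(k,\pm)}=h^{-1}\sum_{t\in F_\pm}A^{(t)}_{kQ},\qquad k\notin Q\cup\{i\}.$$
Assign the rows to $V_1$ or $V_2$ according to $k$ modulo 4. The entries of $X$ involve distinct edge variables, so Section 3 applies with $\sigma=1/(2\sqrt h)$.

Let $\mathcal U(F,i,Q)$ be the list $\mathcal L(X)$, with one addition when $h\ge2$. Let $y_0$ be the mean of $A^{(t)}_{iQ}$ over the second half of $F_-$, minus its mean over the second half of $F_+$. If $y_0\ne0$, add $y_0/\|y_0\|$ to the list.

For $u\in\mathcal U(F,i,Q)$, put $Y_t=\langle A^{(t)}_{iQ},u\rangle$. Let $\hat\mu_\pm$ be the mean of $Y_t$ over the first $\lceil h/2\rceil$ times of $F_\pm$. Define
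$$\Gamma(F)=\max_{i,Q,u}(\hat\mu_--\hat\mu_+),\qquad \lambda_h=\lambda_0\sqrt{\log n/h}.$$

***Screening.*** For every power of two $h$ and every $h\le t\le T-h$, compute $\Gamma$ on the pair $((t-h,t],(t,t+h])$.

***Thresholding.*** Flag $(t,h)$ if this value exceeds $\lambda_h$. Visit the flagged pairs in order of increasing $h$. Keep a pair if its interval $I(t,h)=\{t-h+1,\dots,t+h-1\}$ is disjoint from all intervals already kept. Denote the kept centers by $\tilde\tau_1<\dots<\tilde\tau_{\hat J}$, and put $\tilde\tau_0=0$ and $\tilde\tau_{\hat J+1}=T$.

***Refinement.*** Let $\tilde D_j=\min(\tilde\tau_j-\tilde\tau_{j-1},\tilde\tau_{j+1}-\tilde\tau_j)$. If $\tilde D_j<64$, set $\hat\tau_j=\tilde\tau_j$. Otherwise let $h$ be the power of two in $(\tilde D_j/16,\tilde D_j/8]$, and let $z$ be a multiple of $h$ nearest to $\tilde\tau_j$. Take $F=((z-2h,z-h],(z+h,z+2h])$. Using the first triple $(i,Q,u)$ that attains $\Gamma(F)$, set
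$$\hat\tau_j\in\arg\max_{z-h\le t\le z+h}\ \sum_{t'=z-h+1}^{t}\Big(Y_{t'}-\frac{\hat\mu_-+\hat\mu_+}2\Big).$$

### 4.2 Theoretical guarantees

Let $D_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)$. The jumps are random because the positions are. We therefore fix numbers $\Delta_j\in(0,1]$ and work on the event
$$\mathcal H=\{d_{2,\infty}(P_j,P_{j+1})^2\ge\Delta_j\ \text{ for all } j\}.$$
For each $j$, choose one of two values of $m_j$, with $C_0$ as in the theorem below:

- **(a)** $m_j=n\min(\delta,\sqrt{\Delta_j})$, which is allowed if this number is at least $C_0\log n$;
- **(b)** $m_j=1$, which is allowed if $D_j\ge256$.

The choice enters the analysis only. In case (a), $m_j$ is the order of the number of nodes that resemble a given node at the scale of the jump. Define
$$\mathcal I_j=n\Delta_j\min\{1,\ m_jD_j\Delta_j\}. \tag{4}$$

**Theorem 4.1 (Detection and localization).** Fix $L,\gamma>0$ and let $T\le n^\gamma$. There is a constant $\lambda_0$ depending only on $\gamma$, and there are $C_0,c_0,n_0$ depending only on $(L,\gamma)$, such that the following holds for $n\ge n_0$. Suppose that
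$$D_j\mathcal I_j\ge C_0\log n\qquad\text{for } j=1,\dots,J. \tag{5}$$
Then there is an event $\mathcal E$, with $P(\mathcal H\setminus\mathcal E)\le n^{-\gamma}$, on which $\hat J=J$. Moreover, for all $j$ and all integers $x\ge1$,
$$P\big(\mathcal E\cap\{|\hat\tau_j-\tau_j|\ge x\}\big)\le8e^{-c_0x\mathcal I_j}. \tag{6}$$

**Theorem 4.2 (Polynomial time).** Replace $\mathcal L(X)$ by the spectral list of Section 7. The procedure then runs in time polynomial in $n$ and $T$. Theorem 4.1 remains true if, in addition, $m_jD_j\Delta_j\ge C_0$ for every $j$ of type (a).

**Remark 4.3 (Explicit rates).** Suppose that $n\delta\ge C_0\log n$ and $D\le n^{3/2}/\log^2n$. Let all segments have length at least $D$, and let $\Delta_j=\Delta$. In case (a), condition (5) asks that each of
$$n^2D^2\Delta^{5/2},\qquad n^2\delta D^2\Delta^2,\qquad nD\Delta$$
exceed $C_0\log n$. It therefore holds when $\Delta$ is a large enough multiple of
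$$\psi=\Big(\frac{\sqrt{\log n}}{nD}\Big)^{4/5}+\frac{\sqrt{\log n}}{nD\sqrt\delta}. \tag{7}$$
The restriction on $D$ ensures that $n\sqrt\Delta\ge C_0\log n$, so case (a) is allowed. The additional condition in Theorem 4.2 reads $\Delta\gtrsim(nD)^{-2/3}+(nD\delta)^{-1}$. Case (b) gives the sufficient condition $\Delta\gtrsim D^{-1}\sqrt{\log n/n}$ in polynomial time, for every $\delta$ and every $D\ge256$.

**Corollary 4.4 (Exact recovery).** Assume (1), with $h<D^*/2$ and $h\log n\le n$, and with the jump condition holding with probability tending to one. Then the polynomial-time procedure returns exactly $\{\tau_1,\dots,\tau_J\}$ with probability tending to one.

*Proof.* Take $\Delta_j=\Delta_D$ and case (a). By (1), $m_j\gg\sqrt{n\log n/h}\ge\log n$, and hence $m_jD_j\Delta_j\to\infty$. So $\mathcal I_j=n\Delta_D\ge D_0(\log n)^{1+\delta_0}$. Apply Theorem 4.2, and sum (6) with $x=1$ over the at most $n^\gamma$ change-points. ∎

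## 5 Lower bounds

Fix $L>0$, and let $\delta\in(0,1)$, $\Delta$ and $D$ depend on $n$, with $\Delta\to0$. Take any sequence $\omega_n\to\infty$ with $\omega_n\le\log n$. Put
$$m=\max\{n\min(\delta,\sqrt\Delta),\ \omega_n\},\qquad \mathcal I=n\Delta\min\{1,mD\Delta\}.$$
All models below are of the form described in Section 4, and $\mathcal H$ is the event that the jump is at least $\Delta$.

**Theorem 5.1.** There are constants $c,C>0$ depending only on $L$, and two models with $T=2D$, having the following properties. The model $\mathbb Q_0$ has no change-point. The model $\mathbb Q_1$ has one change-point at $D$, keeps the latent positions fixed, and satisfies $\mathbb Q_1(\mathcal H)\to1$.

1. If $D\mathcal I\le c\log n$, the total variation distance between the laws of the data under $\mathbb Q_0$ and $\mathbb Q_1$ tends to zero.
2. If $\kappa\le n$ and $D\Delta(m+\sqrt{n\kappa})\le c$, then every polynomial $p$ of degree at most $\kappa$ in the edge variables satisfies $|E_1p-E_0p|\le(\operatorname{Var}_0p)^{1/2}$.

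Moreover, for large $n$ and every integer $1\le x\le D/2$, there are two models with $T=3D$ and a single change-point $\tau\in\{D,D+2x\}$ such that:

3. Every estimator satisfies $\max_\tau P_\tau(\mathcal H\cap\{|\hat\tau-\tau|\ge x\})\ge\frac15e^{-Cx\mathcal I}$.

When $n\min(\delta,\sqrt\Delta)\ge C_0\log n$, the quantity $\mathcal I$ is the one in (4). Parts 1 and 3 then match (5) and (6) up to constants. In the range of Remark 4.3, taking $\omega_n=\sqrt{\log n}$ shows that a small multiple of $\psi$ is undetectable, so (7) is the detection boundary. For smaller neighborhoods and $D\ge256$, case (b) is within a factor $O(\sqrt{\log n})$ of the lower bound on $\Delta$.

Part 2 matches the additional condition of Theorem 4.2 when $m\ge\sqrt{n\kappa}$. This is evidence that the exponent $2/3$ is then the limit for efficient algorithms. It is not a proof of computational hardness.

## 6 Conclusion

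In the graphon model of [1], the single quantity $\mathcal I$ governs both detection and localization. The optimal exponent in $nD$ is $4/5$, and $2/3$ is attained in polynomial time.

The exhaustive procedure has very large constants, and its purpose is to identify the statistical limit. We report no numerical experiments. We have not treated sparse networks, and a logarithmic gap remains when neighborhoods contain fewer than order $\log n$ nodes.

## 7 Supplementary material: a spectral list

We use two standard bounds here and in Section 8. If $Z$ is a $\sigma$-sub-Gaussian vector and $\Pi$ is a fixed orthogonal projection of rank $p$, then
$$P\big(|\langle u,Z\rangle|>\sigma\|u\|\sqrt{2x}\big)\le2e^{-x},\qquad P\big(\|\Pi Z\|^2>8\sigma^2(2p+x)\big)\le e^{-x}. \tag{8}$$
The first is Chernoff's bound. The second follows from its one-sided form and a $1/2$-net of size $5^p$.

In the setting of Section 3, let $X^{(2)},M^{(2)},Z^{(2)}$ be the submatrices with rows in $V_2$. Let $\Pi$ project on the right singular vectors of $X^{(2)}$ whose singular values exceed $16\sigma\sqrt n$. The *spectral list* consists of the normalized nonzero vectors $\Pi(X_k-X_l)$, $k,l\in V_1$, and one fixed unit vector.

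**Theorem 7.1.** For every $\beta>0$ there is $C_1$ such that the following holds for large $n$. Let $M$ be $(m,r)$-regular with $r^2\ge\sigma^2(n/m+\log n)$, and let $v$ be a target with $\|v\|\ge C_1r$. With probability at least $1-n^{-\beta}$, the spectral list contains $u$ with $\langle v,u\rangle\ge\|v\|/3$.

*Proof.* Using $1/4$-nets of the two unit spheres,
$$P(\|Z^{(2)}\|>8\sigma\sqrt n)\le9^{3n}e^{-8n}\le e^{-n}.$$
Condition on $Z^{(2)}$ outside this event.

Choose a maximal family of rows of $M$ at mutual distances greater than $2r$. Their sets of $r$-neighbors are disjoint, so the family has at most $n/m$ members. Hence $M^{(2)}$ is within squared Frobenius distance $8nr^2$ of a matrix of rank at most $n/m$. By Weyl's inequality, $\operatorname{rank}\Pi$ is at most the number of singular values of $M^{(2)}$ above $8\sigma\sqrt n$. Therefore
$$\operatorname{rank}\Pi\le n/m+r^2/(8\sigma^2)\le2r^2/\sigma^2 .$$

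We also have $\|M^{(2)}(I-\Pi)\|\le24\sigma\sqrt n$. Averaging $m$ of the $r$-neighbors in $V_2$ of any row $k$ gives
$$\|(I-\Pi)M_k\|\le r+24\sigma\sqrt{n/m}\le25r .$$

By regularity, there are $k,l\in V_1$ with $\|v-(M_k-M_l)\|\le4r$. Their noise is independent of $\Pi$. So (8) gives $\|\Pi Z_k\|+\|\Pi Z_l\|\le C(\beta)r$ with probability at least $1-n^{-\beta}/2$. For large $C_1$ we obtain $\|\Pi(X_k-X_l)-v\|\le\|v\|/2$, which implies the claim. ∎

## 8 Supplementary material: proofs

### 8.1 Proof of Theorem 3.2

Run the construction with the $m$ of the theorem, and put $\nu^2=\sigma^2(n/m+\log n)$. By (2),
$$\sigma\sqrt{\log n}\le r,\qquad \sigma\nu\sqrt{\log n}\le r^2. \tag{9}$$
Let $s^*$ be the largest $s$ with $R_s\ge C_1r$. It exists because $C_1r\le\|v\|\le\sqrt n$. Since $2^{s^*}\le\sqrt n/\sigma$, we have $2s^*\le m\le n$. Let $\mathcal Y$ consist of $v$ and all differences $M_k-M_l$.

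**Lemma 8.1 (Noise).** There is $K=K(\beta)$, not depending on $C_1$, such that all of the following hold with probability at least $1-n^{-\beta}$.

1. $|\langle Z_a,y\rangle|\le Kr\|y\|$ for all rows $a$ and all $y\in\mathcal Y$.
2. $\|Z_S\|\le K\nu$ and $|\langle Z_S,Z_G\rangle|\le Kr^2$ for all $m$-element sets $S\subset V_1$ and $G\subset V_2$.
3. $|\langle Z_a,u\rangle|\le K\sigma\sqrt{p\log n}\,\|u\|$ whenever $p=s^*-s\ge1$, $|B|\le2p$, $a\in B$, and $u\in\mathcal L_B^s(k,l)$ for some $k,l\notin B$.

*Proof.* Part 1 follows from (8), (9) and a union bound.

For part 2, the vectors $Z_S$ and $Z_G$ are independent and $(\sigma/\sqrt m)$-sub-Gaussian, and there are at most $(2n)^{2m}$ pairs $(S,G)$. Apply (8) with $x$ a large multiple of $m\log n$. This gives $\|Z_S\|,\|Z_G\|\le C\nu$. Conditioning on $Z_G$, it also gives $|\langle Z_S,Z_G\rangle|\le C\sigma\sqrt{\log n}\,\|Z_G\|$. Now use (9).

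For part 3, the list $\mathcal L_B^s(k,l)$ is independent of $Z_a$ and has at most $(2n)^{2q}$ elements. At a given $p$ there are at most $(2n+1)^{2p}(2n)^{2q+3}$ inequalities. Each fails with probability at most $2n^{-K^2p/2}$. Sum over $p\ge1$. ∎

The rest of the argument is deterministic on this event. Constants in $O(\cdot)$ depend only on $K$, and $C_1$ is chosen large in terms of them. The *diameter* of a set of rows refers to the vectors $M_k$.

**Lemma 8.2 (Pooling).** Let $s\le s^*$ and $R=R_s$, and let $U$ have diameter at most $5R$.

1. Every $u\in\mathcal L_s(U)$ satisfies $\|u\|\le5R+2K\nu$, and $|\langle y,u\rangle|\le(5R+2Kr)\|y\|$ for all $y\in\mathcal Y$.
2. Let $y\in\mathcal Y$ satisfy $\|y\|\le R$ and $\|y-(M_k-M_l)\|\le2r$. Suppose that each of $U\cap V_1$ and $U\cap V_2$ contains $m$ $r$-neighbors of $k$ and $m$ $r$-neighbors of $l$. Then some $u\in\mathcal L_s(U)$ satisfies
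$$\langle y,u\rangle\ge\|y\|^2-R^2/16-O(rR).$$

*Proof.* Part 1 follows from $u=(M_S-M_{S'})+(Z_S-Z_{S'})$ and Lemma 8.1(1,2).

For part 2, note that a difference of two averages of rows $M_a$, $a\in U$, is an average of elements of $\mathcal Y$ of norm at most $5R$. Expanding the inner product and using Lemma 8.1(1,2), we get, uniformly over the sets in the definition of $\tilde d_U$,
$$\langle X_S-X_{S'},X_G-X_{G'}\rangle=\langle M_S-M_{S'},M_G-M_{G'}\rangle+O(rR). \tag{10}$$
For large $C_1$ the error is at most $R^2/160$. So for distinct kept sets $S,S'$, the inner product on the right exceeds $R^2/40$ for some $G,G'$. By Cauchy–Schwarz, $\|M_S-M_{S'}\|>R/200$.

Now sample $q$ elements of $S$ uniformly with replacement. The average of their rows $M_a$ has mean $M_S$ and mean squared deviation at most $25R^2/q$. Hence $M_S$ is within $R/400$ of the average of some $q$-tuple of rows. Distinct kept sets must have distinct tuples. At most $(2n)^q$ sets are therefore kept, and the list is not discarded.

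Choose $m$-element sets $S_k,S_l\subset U\cap V_1$ and $G_k,G_l\subset U\cap V_2$ of $r$-neighbors of $k$ and $l$ respectively. Both $y'=M_{G_k}-M_{G_l}$ and $M_{S_k}-M_{S_l}$ are within $4r$ of $y$. By the selection rule, there are kept sets $S,S'$ with $\tilde d_U(S,S_k)\le R^2/32$ and $\tilde d_U(S',S_l)\le R^2/32$. By (10),
$$\langle M_S-M_{S'},y'\rangle\ge\langle M_{S_k}-M_{S_l},y'\rangle-R^2/16-O(rR)\ge\|y\|^2-R^2/16-O(rR).$$
Replacing $y'$ by $y$ costs at most $20rR$. Replacing $M_S-M_{S'}$ by $u=X_S-X_{S'}$ then costs at most $2KrR$. ∎

**Lemma 8.3 (Neighborhoods).** If $s\le s^*$, $|B|\le2(s^*-s)$ and $a\notin B$, then
$$\{b\notin B:\|M_a-M_b\|\le r\}\subset\mathcal N_B^s(a)\subset\{b:\|M_a-M_b\|\le R_s\}.$$

*Proof.* The claim holds at $s=0$, since $R_0=\sqrt n$. Assume it at a level $s<s^*$. Put $R=R_s$ and $p=s^*-s$, and let $|B|\le2(p-1)$. Fix $b\in\mathcal N_B^s(a)$, and put $B'=B\cup\{a,b\}$. The induction hypothesis applies to both $B$ and $B'$.

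Consider any $k,l,u$ used in the test of $b$. Each of $\|M_k-M_a\|$, $\|M_a-M_b\|$ and $\|M_b-M_l\|$ is at most $R$. So $U=\mathcal N_{B'}^s(k)\cup\mathcal N_{B'}^s(l)$ has diameter at most $5R$. By Lemmas 8.1(3) and 8.2(1), and by (9),
$$|\langle Z_a-Z_b,u\rangle|\le2K\sigma\sqrt{p\log n}\,(5R+2K\nu)=O(\sqrt p\,rR)=O(R^2/C_1).$$
The last step uses $R\ge2^pC_1r$.

If $\|M_a-M_b\|\le r$, Lemma 8.2(1) now gives $\langle X_a-X_b,u\rangle=O(R^2/C_1)\le R^2/8$ for all such $u$. Thus $b$ is retained.

Suppose instead that $\|M_a-M_b\|>R/2$. Since $|B'|\le2s^*\le m$, every row has at least $m$ $r$-neighbors outside $B'$ in each of $V_1,V_2$. Choose $r$-neighbors $k$ of $a$ and $l$ of $b$ outside $B'$. By the induction hypothesis, $(k,l)$ is used in the test, and $U$ satisfies the assumptions of Lemma 8.2(2) with $y=M_a-M_b$. Some $u$ then has
$$\langle X_a-X_b,u\rangle\ge R^2/4-R^2/16-O(R^2/C_1)>R^2/8 .$$
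Thus $b$ is removed. ∎

To finish the proof of the theorem, choose $s$ with $R_s/2<\|v\|\le R_s$. Then $s\le s^*$. Let $k,l$ be the rows in the definition of a target, so that $\|M_k-M_l\|\le3R_s$. By Lemma 8.3, we can apply Lemma 8.2 to $U=\mathcal N_\emptyset^s(k)\cup\mathcal N_\emptyset^s(l)$ and $y=v$. This gives $u\in\mathcal L_\emptyset^s(k,l)$ with
$$\langle v,u\rangle\ge\|v\|^2/8,\qquad \|u\|\le10\|v\|+2K\nu=O\big(\|v\|+\sigma\sqrt{n/m}\big).$$
Normalizing $u$ proves (3). ∎

### 8.2 Proof of Theorems 4.1 and 4.2

Take $\beta=4\gamma+2$, and let $C_1$ be large enough for both Theorems 3.2 and 7.1. We choose $C_0$ last. There are at most $T^3$ window pairs.

**Step 1: enough neighbors.** For $j$ of type (a), put
$$r_j=\sqrt{n\Delta_j/2}\,/C_1,\qquad p_j=\min\{\delta,\ r_j/(L\sqrt n)\},\qquad \bar m_j=\lceil np_j/30\rceil .$$
Then $\bar m_j\ge cm_j$ with $c=c(L,\gamma)$.

Fix a segment adjacent to $\tau_j$ and a node $k$, and condition on the position of $k$. Independently and with probability at least $p_j$, each other node lies in the same Lipschitz piece and within $p_j$ of that position. Its row of link probabilities is then within $Lp_j\sqrt n\le r_j$ of row $k$.

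Each residue class modulo 4 contains at least $n/5$ nodes other than $k$. By Chernoff's bound, it contains at least $np_j/10\ge2\bar m_j+1$ such neighbors, except with probability $e^{-np_j/40}$. For large $C_0$, this holds for all $j$, both segments, all $k$ and all classes, with probability at least $1-n^{-\gamma-1}$.

From now on we condition on latent positions for which this event and $\mathcal H$ hold.

**Step 2: a good direction.** For each $j$ there are $i,Q$ such that $v=(P_j-P_{j+1})_{iQ}$ has $\|v\|^2\ge n\Delta_j/2$. Say that $F$ *straddles* $\tau_j$ if
$$F_-\subset(\tau_{j-1},\tau_j],\qquad F_+\subset(\tau_j,\tau_{j+1}],\qquad h\ge D_j/128 .$$
We claim that for such $F$, with probability at least $1-n^{-\beta}$, some $u\in\mathcal U(F,i,Q)$ satisfies
$$\langle v,u\rangle\ge\theta_j:=\sqrt{c_1\mathcal I_j}, \tag{11}$$
where $c_1>0$ depends only on $(L,\gamma)$.

*Case (a).* By Step 1, the mean of $X$ is $(\bar m_j,r_j)$-regular. The vector $v$ is a target, as one sees by taking a neighbor of $i$ outside $Q\cup\{i\}$ in each of the two segments. Also $\|v\|\ge C_1r_j$ and $\sigma^2\le32/D_j$.

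Condition (5) says that both $nD_j\Delta_j$ and $nm_jD_j^2\Delta_j^2$ are at least $C_0\log n$. For large $C_0$ this implies (2), and we also have $\bar m_j\ge\log_2(4nh)$. Squaring (3) gives (11).

Under the additional assumption of Theorem 4.2, we have $r_j^2\ge\sigma^2(n/\bar m_j+\log n)$. Theorem 7.1 then gives (11) for the spectral list.

*Case (b).* Here $h\ge2$, and $y_0-v$ is $h^{-1/2}$-sub-Gaussian. By (8) and (5), with the required probability,
$$\|y_0-v\|\le C\sqrt{n/h},\qquad |\langle v,y_0-v\rangle|\le C\|v\|\sqrt{\log n/h}\le\|v\|^2/2 .$$
So $\langle v,y_0\rangle/\|y_0\|\ge\|v\|^2/(2\|v\|+2C\sqrt{n/h})$, which gives (11).

**Step 3: uniform control of the noise.** The list $\mathcal U(F,i,Q)$ uses the edges between $Q$ and nodes outside $Q\cup\{i\}$. It also uses snapshots in the second halves of the windows. The means $\hat\mu_\pm$ use none of these variables.

Given the list, let $\mu_\pm$ be the expectation of $\hat\mu_\pm$. Then $\hat\mu_\pm-\mu_\pm$ is $(2h)^{-1/2}$-sub-Gaussian, so
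$$|\hat\mu_\pm-\mu_\pm|\le\lambda_h/2 \tag{12}$$
fails with probability at most $2n^{-\lambda_0^2/4}$. The number of choices of $(F,i,Q,u)$ is bounded by a power of $n$ that depends only on $\gamma$. For a suitable $\lambda_0(\gamma)$, (12) therefore holds for all of them with probability at least $1-n^{-\gamma-1}$.

Let $\mathcal E_F$ be the event that (12) holds for all $(i,Q,u)$ and that (11) holds if $F$ straddles a change-point. Given the positions, $\mathcal E_F$ depends only on the snapshots in $F$. Let $\mathcal E$ be the intersection of $\mathcal H$, the event of Step 1, and all the $\mathcal E_F$. Then $P(\mathcal H\setminus\mathcal E)\le n^{-\gamma}$ for large $n$.

By (5), for large $C_0$ we have $\theta_j\ge8\lambda_h$ whenever $h\ge D_j/128$. Thus, if $F$ straddles $\tau_j$, then on $\mathcal E_F$
$$\Gamma(F)\ge\theta_j-\lambda_h>\lambda_h. \tag{13}$$

**Step 4: the number of change-points.** Work on $\mathcal E$. If $I(t,h)$ contains no change-point, then $\mu_-=\mu_+$, and (12) shows that $(t,h)$ is not flagged. So every kept interval contains a change-point.

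Let $h_j$ be the largest power of two not exceeding $\max(1,D_j/64)$. By (13), the pair $(\tau_j,h_j)$ is flagged. Hence some kept interval $I(t,h)$ with $h\le h_j$ meets $I(\tau_j,h_j)$. All its points are within $3(h_j-1)<D_j$ of $\tau_j$. It must therefore contain $\tau_j$ and no other change-point.

The kept intervals are disjoint, so $\hat J=J$ and
$$|\tilde\tau_j-\tau_j|\le h_j-1\le D_j/64 .$$
In particular, $\frac{31}{32}D_j\le\tilde D_j\le\frac{33}{32}D_j$. If $\tilde D_j<64$, then $D_j<128$ and $h_j=1$, so $\hat\tau_j=\tau_j$.

**Step 5: refinement.** If $\tilde D_j\ge64$, the pair $(h,z)$ chosen by the algorithm satisfies
$$D_j/17<h<D_j/7,\qquad |z-\tau_j|\le h/2+D_j/64<h .$$
At most four deterministic pairs, with $h$ a power of two and $z$ a multiple of $h$, satisfy these constraints. Fix one. Its window pair $F$ straddles $\tau_j$.

Condition on the snapshots in $F$, and assume that $\mathcal E_F$ holds. This fixes $(i,Q,u)$ and $\bar\mu=(\hat\mu_-+\hat\mu_+)/2$. By (12) and (13),
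$$\mu_--\mu_+\ge\theta_j-2\lambda_h\ge\tfrac34\theta_j,\qquad \big|\bar\mu-\tfrac12(\mu_-+\mu_+)\big|\le\theta_j/16 .$$
The variables $Y_t-\bar\mu$, for $z-h<t\le z+h$, are conditionally independent, and $1/2$-sub-Gaussian after centering. Their means are at least $\theta_j/4$ for $t\le\tau_j$, and at most $-\theta_j/4$ for $t>\tau_j$.

Put $W_k=\sum_{t=\tau_j+1}^{\tau_j+k}(Y_t-\bar\mu)$. Then $\exp(\theta_jW_k+k\theta_j^2/8)$ is a nonnegative supermartingale starting at 1. If $\hat\tau_j\ge\tau_j+x$, then $W_k\ge0$ for some $k\ge x$. By the maximal inequality, this has probability at most $e^{-x\theta_j^2/8}$.

The same bound holds to the left of $\tau_j$. Summing over the two sides and the four pairs proves (6) with $c_0=c_1/8$. The spectral version requires only polynomially many singular value decompositions and inner products. ∎

### 8.3 Proof of Theorem 5.1

**Construction.** Put $\epsilon=4\sqrt\Delta$ and $w=\max(4,32/L)\,m/n$. Then $\epsilon,w\to0$ and $nw\to\infty$. Let $g(x)=\sin(4\pi x)\mathbf 1\{x\ge1/2\}$. Define a function $\phi$ supported on $[0,w]$ as follows.

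- If $\delta\le\sqrt\Delta$, let $\phi=1$ on $[0,w/2)$ and $\phi=-1$ on $[w/2,w)$.
- If $\delta>\sqrt\Delta$, let $\phi$ rise linearly from 0 to 1 on $[0,w/8]$, equal 1 on $[w/8,3w/8]$, and fall linearly to 0 at $w/2$. Extend it by $\phi(w-x)=-\phi(x)$.

Set
$$f(x,y)=\tfrac12+\epsilon\{\phi(x)g(y)+g(x)\phi(y)\}.$$
The supports of $\phi$ and $g$ are disjoint. In the first case there are three pieces, each longer than $\delta$, and the Lipschitz constant is at most $4\pi\epsilon$. In the second case there is one piece, and the constant is at most $\max(8\epsilon/w,4\pi\epsilon)$. So $f\in\mathcal F_{\delta;L}$ for large $n$.

Write $a_k=\phi(\xi_k)$ and $b_k=g(\xi_k)$. The link probability matrix is $\frac12+\Theta$ with $\Theta=\epsilon(ab^\top+ba^\top)$, and $\Theta$ has zero diagonal. Both $a_k$ and $b_k$ have symmetric laws. Given $a$ and $|b|=(|b_k|)_k$, the signs of the nonzero $b_k$ are independent and uniform.

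Let $\mathcal G$ be the event that $a$ has at most $2nw$ nonzero entries, that it takes both values $1$ and $-1$, and that $\|b\|^2\ge n/16$. This event depends only on $(a,|b|)$, and $P(\mathcal G)\to1$.

Under $\mathbb Q_0$, the graphon is $1/2$ at all times. Under $\mathbb Q_1$, it is $1/2$ up to time $D$ and $f$ afterwards. A row with $a_k=1$ changes by $\epsilon b$, so $\mathcal G\subset\mathcal H$.

Let $e$ range over the edge variables after time $D$, and let primes denote an independent copy of the positions. Then
$$4\sum_e\Theta_e\Theta'_e=\lambda H,\qquad \lambda=4D\epsilon^2,\qquad H=\langle a,a'\rangle\langle b,b'\rangle+\langle a,b'\rangle\langle a',b\rangle. \tag{14}$$

**Proof of part 1.** If $mD\Delta\ge1$, the assumption gives $nD\Delta\le c\log n$. Then $mD\Delta\le c(m/n)\log n\to0$, because $m/n\le\sqrt\Delta+n^{-1}\log n$. This is a contradiction for large $n$.

Hence $nmD^2\Delta^2\le c\log n$. It follows that $\Delta^2\le c\log n/n$, and so
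$$w\le n^{-1/5},\qquad \lambda nw\to0,\qquad \lambda^2n^2w\le Cc\log n. \tag{15}$$

Let $\Lambda_\xi$ be the likelihood ratio with respect to $\mathbb Q_0$ given the positions, and put $\Lambda=E_\xi[\mathbf 1_{\mathcal G}\Lambda_\xi]$. Then $E_0\Lambda=P(\mathcal G)\to1$. By (14),
$$E_0[\Lambda_\xi\Lambda_{\xi'}]=\prod_e(1+4\Theta_e\Theta'_e)\le e^{\lambda H}.$$

Condition on $(a,|b|,a',|b'|)$ in $\mathcal G\cap\mathcal G'$. The sums $\langle b,b'\rangle$, $\langle a,b'\rangle$ and $\langle a',b\rangle$ involve disjoint sets of signs. They are independent and sub-Gaussian, with squared parameters $n$, $2nw$ and $2nw$. For an $s$-sub-Gaussian variable $N$, we have $Ee^{tN^2/2}\le(1-ts^2)^{-1/2}$ when $0\le ts^2<1$.

Put $W=\langle a,a'\rangle$, $\tilde W=W\mathbf 1\{|W|\le2nw\}$ and $\zeta=\lambda^2n/2$. Integrating over the signs gives
$$E_0\Lambda^2\le\big(1-(2\lambda nw)^2\big)^{-1/2}\,Ee^{\zeta\tilde W^2}. \tag{16}$$

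The summands of $W$ are independent, symmetric and bounded by 1, and each is nonzero with probability at most $w^2$. Thus, for $s\ge0$,
$$\log Ee^{sW}\le nw^2(\cosh s-1)\le nw^2s^2e^s/2 .$$
Let $\zeta_0=\log(1/w)/(8nw)$. For $0\le t\le2nw$, take $s=2\zeta_0t$, so that $e^s\le w^{-1/2}$. Chernoff's bound yields
$$P(|W|\ge t)\le2\exp\Big\{-\zeta_0t^2\Big(2-\tfrac14\sqrt w\log(1/w)\Big)\Big\}\le2e^{-\zeta_0t^2}.$$

By (15), $\zeta\le\zeta_0/4$ when $c$ is small. Integrating the tail gives $Ee^{2\zeta\tilde W^2}\le3$. Also $E[\zeta\tilde W^2]\le\zeta_0nw^2\to0$. By uniform integrability, the right side of (16) tends to 1.

Hence $E_0(\Lambda-1)^2\to0$. The full likelihood ratio differs from $\Lambda$ by $P(\mathcal G^c)$ in $L^1(\mathbb Q_0)$, which proves part 1.

**Proof of part 2.** The products $\prod_{e\in\alpha}(2A_e-1)$, over sets $\alpha$ of edge variables, form an orthonormal basis under $\mathbb Q_0$. Under $\mathbb Q_1$, such a product has mean $E\prod_{e\in\alpha}2\Theta_e$, where $\Theta_e=0$ up to time $D$. By Cauchy–Schwarz, it suffices to show that the squared means over $1\le|\alpha|\le\kappa$ sum to at most 1.

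Pass from sets to ordered tuples, and add the nonnegative terms with repeated indices. By (14),
$$\sum_{|\alpha|=d}\Big(E\prod_{e\in\alpha}2\Theta_e\Big)^2\le\frac1{d!}\sum_{e_1,\dots,e_d}\Big(E\prod_{i=1}^d2\Theta_{e_i}\Big)^2=\frac{\lambda^d}{d!}EH^d .$$

By Bernstein's inequality, a sum of independent centered variables bounded by 1, with total variance at most $V$, has $L^{2d}$ norm at most $C(\sqrt{dV}+d)$. The four inner products in $H$ have $V\le nw^2$, $n$, $nw$ and $nw$ respectively. Cauchy–Schwarz then gives
$$\|H\|_{L^d}\le Cd\,(nw+\sqrt{nd})\qquad\text{for } d\le n .$$
Since $d!\ge(d/e)^d$, the contribution of degree $d\le\kappa$ is at most $\{C\lambda(nw+\sqrt{n\kappa})\}^d$. For small $c$ this is at most $2^{-d}$, and summing over $d\ge1$ proves part 2.

**Proof of part 3.** Use the graphon $f$ in both segments. Choose a node $i_+$ uniformly among those with $a_k=1$, and a node $i_-$ uniformly among those with $a_k=-1$. Exchange their positions at time $\tau$. If either set is empty, do nothing.

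The map that exchanges the two positions and the two labels preserves the joint law of $(\xi,i_+,i_-)$. So the positions in the second segment are again independent and uniform. Row $i_+$ changes by $-2\epsilon b$, and hence $\mathcal G\subset\mathcal H$.

Condition on $(a,|b|,i_+,i_-)$ in $\mathcal G$. An edge has probability $1/2$ unless it joins a node $k$ with $a_k\ne0$ to a node $l$ with $b_l\ne0$. Group the remaining edge variables by $l$. The groups are independent.

Fix one group, and let $\varsigma$ be the sign of $b_l$. Given $\varsigma$, the variables $y_e=2A_e-1$ in the group are independent. When $\tau=D$ they have means $\varsigma\eta_e$, where the $\eta_e$ are fixed and $|\eta_e|\le2\epsilon\le1/2$. Passing to $\tau=D+2x$ reverses the sign of $\eta_e$ on a set $B_1$ of $4x$ variables. It leaves $\eta_e$ unchanged on the remaining set $B_0$, which has at most $6nwD$ variables.

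Put $W_\iota=\sum_{e\in B_\iota}y_e\operatorname{artanh}\eta_e$ for $\iota=0,1$. For $y=\pm1$ we have
$$\frac{1+\varsigma\eta y}2=\frac{\sqrt{1-\eta^2}}2\,e^{\varsigma y\operatorname{artanh}\eta}.$$
After averaging over $\varsigma$, the log-likelihood ratio of the group is therefore $\Psi(W_0,W_1)$, where
$$\Psi(s,t)=\log\cosh(s+t)-\log\cosh(s-t).$$
The function $\Psi$ is odd in each argument. Since $\log\cosh$ and $\tanh$ are 1-Lipschitz, $0\le\Psi(s,t)\le2t\min(1,s)$ for $s,t\ge0$.

Because $\Psi(-s,-t)=\Psi(s,t)$, we may compute the Kullback–Leibler divergence with $\varsigma=1$. Then $W_0$ and $W_1$ are independent, and $P(W_\iota=t)=e^{2t}P(W_\iota=-t)$. So the conditional mean of the sign of $W_\iota$ given $|W_\iota|$ is $\tanh|W_\iota|$. The divergence of the group thus equals
$$E\big[\Psi(|W_0|,|W_1|)\tanh|W_0|\tanh|W_1|\big]\le2\,EW_1\cdot\min(1,EW_0).$$
Here $EW_\iota=\sum_{e\in B_\iota}\eta_e\operatorname{artanh}\eta_e\le8\epsilon^2|B_\iota|$. Summing over at most $n$ groups, the total divergence satisfies
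$$\mathrm{KL}\le Cxn\Delta\min(1,mD\Delta)=Cx\mathcal I .$$

The Bretagnolle–Huber inequality [18, Lemma 2.6] states that $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $B$. Apply it to $B=\{\hat\tau\ge D+x\}$, and integrate over the conditioning variables in $\mathcal G$. This gives
$$\max_\tau P_\tau\big(\mathcal H\cap\{|\hat\tau-\tau|\ge x\}\big)\ge\tfrac14P(\mathcal G)\,e^{-Cx\mathcal I}.$$
Since $P(\mathcal G)\to1$, part 3 follows. ∎
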